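\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asp}{Assumption}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\title{A sharp phase transition for network change point localisation under interactive node local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study change point localisation in a sequence of directed networks with $n$ nodes and independent edges. At each time point, every node releases one $\alpha$-locally differentially private report on its list of outgoing edges. We find the exact phase transition for sequentially interactive mechanisms in a two-block model with random labels, known parameters, boundedly many changes and at least polylogarithmic degrees, for fixed $\alpha\le1$ and a polynomial time horizon. It lies at $\lambda\Delta=\frac12\log n$. Here $\Delta$ is the minimal spacing, and $\lambda=o(\log n)$ is the signal-to-noise ratio of one network multiplied by $\frac2\pi\tanh^2(\alpha/2)$. Non-interactive mechanisms need $\lambda\Delta\ge n^{1/2-o(1)}$ even with shared randomness, so interaction can shorten the required spacing exponentially. The gain extends to symmetric, incoherent mean matrices of bounded rank, down to constant degrees. For these, once $\Delta\alpha^2$ exceeds a polylogarithmic level, the non-private signal-to-noise ratio condition suffices up to a factor $\alpha^{-2}$ and logarithms.
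\end{abstract}

\section{Introduction}

Records of who writes to, follows or pays whom form directed networks that evolve in time. An analyst may want to know when their structure changed, while the individuals may not want to hand over their contact lists. Local differential privacy (LDP) \cite{klnrs,djw} addresses this conflict by having each individual randomise their data before release.

Without privacy, Wang, Yu and Rinaldo \cite{wyr} showed that consistent localisation has the threshold $\kappa_0^2\rho n\Delta\asymp1$, up to logarithms. Here $\kappa_0$ is the normalised jump size, $\rho$ the sparsity and $\Delta$ the minimal spacing. Li, Berrett and Yu \cite{lby} introduced the locally private problem. When each edge is privatised separately, they obtained the threshold $\kappa_0^2\rho^2n\Delta\alpha^2\asymp1$. Under node LDP, where a node privatises its whole row, their procedure needs $\kappa_0^2\rho^2\Delta\alpha^2\gtrsim1$ for $n\times n$ networks. For bounded degrees, this means of order $n^2$ networks between consecutive changes. Their mechanisms are non-interactive, and they ask what interaction across time can achieve.

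We answer this question for block models and other low-rank networks with independent edges. In these models the nodes that report are also the nodes being reported on. A little knowledge of the labels lets the analyst ask a better question, and the answers improve that knowledge. Our contributions are as follows.

$\bullet$ For a two-block model we prove a lower bound against all node LDP mechanisms with $R$ rounds of interaction per $\Delta$ networks (Theorem~\ref{thm:lower}). Under Assumption~\ref{asp} and with degrees at least $\log^6n$, consistent localisation is impossible if
\begin{equation}\label{eq:intro}
(1+\lambda\Delta/R)^R\le n^{1/2-\delta}
\end{equation}
for a fixed $\delta>0$. The private signal-to-noise ratio $\lambda$ is defined in \eqref{eq:lambda}.

$\bullet$ We give a polynomial-time procedure that is consistent when the left-hand side of \eqref{eq:intro} is $n^{\beta+o(1)}$ with $\beta>1/2$ (Theorem~\ref{thm:upper}). It requires known parameters, degrees at least $\log^{30}n$, boundedly many changes, $\Delta\to\infty$ and rounds that are not too long; one round per network is enough. The two theorems determine the phase transition, including its constant. They also determine the best exponent of accuracy for estimating the communities below the recovery level.

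$\bullet$ For symmetric incoherent mean matrices of bounded rank, with $n\rho\ge1$ and mild size conditions, we show that
$\min\{\kappa_0^2\rho n,1\}\Delta\alpha^2\gg\log^5(nT)$
suffices (Theorem~\ref{thm:lowrank}). Privacy then costs neither a power of $n$ nor a second power of $\rho$.

Interaction is known to give exponential gains in some private learning problems \cite{klnrs,df}. Interaction or shared randomness gives polynomial gains in testing \cite{bb,acfst}. Other work on locally private change points includes \cite{by,ycsg}, and communities under central node privacy are studied in \cite{kz,mdfl}. Lower bounds that control a geometric growth of information go back to Price and Woodruff \cite{pw} and Simchowitz, El Alaoui and Recht \cite{ser}; see also \cite{kw}. We use that strategy. Those papers treat linear queries in Gaussian models and obtain the growth rate up to constants, whereas we need the exact rate for arbitrary private functions of a sparse binary row. Our procedures build on Oja's rule \cite{oja} and the noisy power method \cite{hp}. Power iteration has been used under edge LDP in \cite{sm}.

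\medskip\noindent\textbf{Notation} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $A_i$ for the $i$-th row of $A$. Let $x^+=\max\{x,0\}$, and let $\clip(x)$ be the projection of $x$ onto $[-1,1]$. We put $L=\log^2n$ and $\tau=\tanh(\alpha/2)$. For $y\in[-1,1]$, $\RR(y)$ is a random sign with mean $\tau y$. This is randomised response \cite{warner}, and it is $\alpha$-LDP because $(1+\tau)/(1-\tau)=e^\alpha$.

\subsection{Problem setup}

Let $A(1),\dots,A(T)\in\{0,1\}^{n\times n}$ have zero diagonals and mutually independent entries, with $\E A(t)=\Theta(t)$. This is a special case of the bipartite model of \cite{lby}, with both sides indexed by the same nodes. Put $\eta_0=1$ and $\eta_{K+1}=T+1$, and let $\eta_1<\dots<\eta_K$ be the times at which $\Theta(t)\neq\Theta(t-1)$. The quantities $\Delta$, $\rho$ and $\kappa_0$ satisfy
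\[
\eta_{k}-\eta_{k-1}\ge\Delta,\qquad \Theta_{ij}(t)\le\rho,\qquad \|\Theta(\eta_k)-\Theta(\eta_k-1)\|_{\mathrm F}\ge\kappa_0n\rho .
\]
An estimator is consistent if $\mP(\widehat K=K)\to1$ and $\max_k|\widehat\eta_k-\eta_k|/\Delta\to0$ in probability.

\begin{defn}[Two-block model]\label{def:model}
Let $p\in(0,1/4]$ and $\epsilon\in(0,1/2]$. A segment is \emph{homogeneous} if $\Theta_{ij}=p$ for $i\ne j$. It is \emph{polarised} if $\Theta_{ij}=p(1+\epsilon\sigma_i\sigma_j)$ for $i\neq j$, where the labels $\sigma$ are uniform on $\{\pm1\}^n$ and are drawn independently for each such segment. The class $\mathcal P(\Delta)$ consists of all deterministic arrangements of these segments, each of length at least $\Delta$, with no two homogeneous segments adjacent.
\end{defn}

Communities may thus appear, dissolve or be reshuffled. This is the directed version of the family used for the edge LDP lower bound in \cite{lby}. Set
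\begin{equation}\label{eq:lambda}
\theta^2=\frac{p\epsilon^2}{1-p},\qquad J_\alpha=\frac2\pi\tanh^2(\alpha/2),\qquad \lambda=J_\alpha n\theta^2 .
\end{equation}
For a change between a homogeneous and a polarised segment, $\lambda\asymp\kappa_0^2\rho n\alpha^2$.

\section{Node local differential privacy with rounds of interaction}

Node $i$ releases one report $Z_k$ on the row $A_i(t)$, where $k=(t-1)n+i$. A public random seed $Z_0$, independent of the data, is available to everyone.

\begin{defn}[Node $\alpha$-LDP with rounds of size $b$]
Split the indices $1,\dots,nT$ into consecutive rounds of size $b$, the last of which may be shorter. A mechanism belongs to $\mathcal Q_{\alpha,b}$ if each $Z_k$ is drawn from a kernel $Q_k(\cdot\mid A_i(t))$ that is determined by $Z_0$ and the reports of earlier rounds, and
\[
Q_k(S\mid x)\le e^\alpha Q_k(S\mid x')\quad\text{for all rows $x,x'$ and measurable sets $S$.}
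\]
\end{defn}

For $b=1$ this is the sequentially interactive node LDP of \cite[Definition 4]{lby}, with a public seed; see also \cite{qin}. The choice $b=n$ allows interaction across time only, and $b=nT$ gives non-interactive mechanisms with shared randomness. As in \cite{lby}, the unit of privacy is one node's outgoing edges at one time point. The notion in \cite{rswz}, which protects all edges incident to a node in the whole transcript, is stronger and is not considered here.

Let $R$ be the largest number of rounds that meet $\Delta$ consecutive networks. Thus $R=n\Delta$, $\Delta$ and $1$ in the three cases above. Define
\[
\Gamma=R\log(1+\lambda\Delta/R).
\]

\begin{asp}\label{asp}
The level $\alpha\in(0,1]$ is fixed and $n\to\infty$. For a constant $C_0$, we have $T\le n^{C_0}$ and $n^{-C_0}\le\lambda\le\log n$. Moreover, $\Gamma/\log n\to\beta\in[0,\infty)$.
\end{asp}

\section{Fundamental limits of interactive mechanisms}\label{sec:lower}

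\begin{thm}\label{thm:lower}
Let Assumption~\ref{asp} hold, and suppose that $np\ge\log^6n$ or that $\lambda\Delta/R\to\infty$.

\textup{(a)} If $\beta<1/2$ and $T\ge3\Delta$, then
\[
\liminf_{n\to\infty}\ \inf_{Q\in\mathcal Q_{\alpha,b}}\ \inf_{\widehat\eta}\ \max_{P\in\mathcal P(\Delta):\,K=1}\mP_{P,Q}\{|\widehat\eta-\eta_1|\ge\Delta/2\}\ge1/2 .
\]

\textup{(b)} Suppose that $\beta<1$ and that the data form one polarised segment of length $T=\Delta$. For every $\zeta>0$, every mechanism in $\mathcal Q_{\alpha,b}$ and every unit vector $\widehat w$ computed from its reports, $\mP(\ip{\widehat w}{\sigma}^2\le n^{\beta+\zeta})\to1$.

If neither $np\ge\log^6n$ nor $\lambda\Delta/R\to\infty$ is assumed, \textup{(a)} still holds for $\beta<c_\alpha$, where $c_\alpha>0$ depends only on $\alpha$.
\end{thm}

At every degree, therefore, non-interactive mechanisms need $\lambda\Delta\ge n^{1/2-o(1)}$, and all sequentially interactive mechanisms need $\lambda\Delta\gtrsim\log n$.

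The proof follows the log-likelihood ratio $\ell$ of the reports, evaluated at the true labels. No unit vector computed from the reports has squared overlap with $\sigma$ much above $2\ell$. A query with squared overlap $x^2$ increases $\ell$ by about $\theta^2x^2/2$ times the Fisher information of the channel. For a Gaussian input, this information is at most $J_\alpha$ \cite{ks}. Hence a round of size $b$ should multiply $\ell$ by at most $1+bJ_\alpha\theta^2$.

Two further arguments are needed. First, a query supported on about $1/p$ nodes has an input that is far from Gaussian, and its Fisher information can exceed $J_\alpha$. We show that no mechanism can concentrate its knowledge on such a set, even one chosen adaptively. Second, we show that the reports remain indistinguishable from homogeneous ones while $\ell\le n^{1/2-\delta}$. The reason is that a node's report is informative about the presence of communities mainly to the extent that its own label can be predicted.

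\section{Consistent private algorithms}\label{sec:upper}

\subsection{The two-block model}

Node $i$ standardises its current row as $\xi_j=(A_{ij}(t)-p)/\sqrt{p(1-p)}$ for $j\ne i$, with $\xi_i=0$. Let $\psi(x)=\tanh(x\log n)$ and $c_n=\E\psi'(G)$, where $G\sim N(0,1)$. Then $c_n=\E\{G\psi(G)\}$ increases to $\sqrt{2/\pi}$. Put
\[
\vartheta=\tau c_n\theta,\quad b'=b\Big\lceil\frac1{b\vartheta^2\log n}\Big\rceil,\quad t_0=\lceil1/\lambda\rceil,\quad q_0=\lceil nt_0/b'\rceil,\quad q_1=\big\lceil\sqrt{q_0n\Delta/b'}\big\rceil .
\]
A \emph{stage} consists of $b'$ consecutive reports. Write $i_k$ for the author of report $k$ and $e_1,\dots,e_n$ for the standard basis. There are two operations on a public unit vector $w$.

$\bullet$ \textsc{Update} takes one stage. The reports are $Z_k=\RR\{\psi(\ip w\xi)\}$, and $w$ is replaced by $y/\|y\|$, where
\[
y=w+\vartheta\sum_k(Z_k-\bar z_k)e_{i_k}.
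\]
Here $\bar z_k$ is the mean of $Z_k$, given $w$, for a homogeneous row. It is enough to know $\bar z_k$ within $\theta/n$, which simulation achieves in polynomial time.

$\bullet$ \textsc{Test} takes $q_0$ stages. Its first $nt_0$ reports are $Z_k=\RR\{\clip(\ip w\xi/L)\}$, and the others are constant. It returns $S=t_0^{-1/2}\sum_kw_{i_k}Z_k$, summed over the first $nt_0$ reports.

\begin{algorithm}[ht]
\caption{Search and monitor. The current time point is denoted by $t$.}\label{alg}
\begin{algorithmic}
\While{data remain}
\State $w\gets n^{-1/2}(1,\dots,1)^\top$
\State \textbf{repeat} $q_1$ calls of \textsc{Update}, then $S\gets$ \textsc{Test}, \textbf{until} $S>2L$ \Comment{search}
\State record $t-\Delta\log n/(2\Gamma)$
\State \textbf{repeat} $S\gets$ \textsc{Test} \textbf{until} $S\le L$ \Comment{monitor}
\State record $t$
\EndWhile
\State Stop as soon as the data run out. Scan the records in increasing order, and output each one that exceeds both $1$ and the previous output by more than $\Delta/2$.
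\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{asp} hold, with $np\ge\log^{30}n$ and $b\lambda\le n\log n$. The last condition holds whenever $b\le n$.

\textup{(a)} Suppose that $\beta>1/2$ and $\Delta\to\infty$. Algorithm~\ref{alg}, which uses $p$, $\epsilon$ and $\Delta$, defines a mechanism in $\mathcal Q_{\alpha,b}$ and runs in polynomial time. It is consistent uniformly over the members of $\mathcal P(\Delta)$ with $K$ bounded by a constant.

\textup{(b)} Suppose that $0<\beta<1$ and that the data form one polarised segment of length $T=\Delta$. Repeating \textsc{Update} from $n^{-1/2}(1,\dots,1)^\top$ gives a unit vector $w$ with $\mP(\ip w\sigma^2\ge n^{\beta-\zeta})\to1$ for every $\zeta>0$.
\end{thm}

The alarm comes well after the communities appear, but its delay is deterministic to first order and can be subtracted. For $\lambda=o(\log n)$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the critical spacings
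\begin{equation}\label{eq:critical}
\Delta^*=\frac{\log n}{2\lambda}\quad(b=1),\qquad \Delta^*=\frac{\log n}{2\log(1+\lambda)}\quad(b=n).
\end{equation}
Li, Berrett and Yu expected interaction within a network to be of no use in their unstructured model. In the block model it saves the factor $\lambda/\log(1+\lambda)$, which can diverge.

Parts (b) show that the optimal squared overlap is $n^{\beta+o(1)}$ for $0<\beta<1$, even for a single network. For $1/2<\beta<1$, changes can thus be localised although no estimator has non-vanishing correlation with the labels.

\subsection{Low-rank networks}

We now allow unknown mean matrices, any number of changes and constant degrees.

\begin{asp}\label{asp:lowrank}
Each $\Theta(t)$ agrees off the diagonal with a symmetric matrix $M(t)\in[0,\rho]^{n\times n}$. The orthogonal projection onto the range of $M(t)$ has all diagonal entries at most $r_0/n$, for an integer $r_0$.
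\end{asp}

This forces $\mathrm{rank}\,M(t)\le r_0$. It covers every block model with a symmetric connectivity matrix and blocks of size at least $n/r_0$.

\begin{thm}\label{thm:lowrank}
Let Assumption~\ref{asp:lowrank} hold, and let $\alpha\in(0,1]$ and $\cL=\log(nT)$. There is a constant $C$, depending only on $r_0$, with the following property. Suppose that $n\rho\ge1$, $n\ge C\cL$, $\kappa_0n\ge C$ and $\Delta\ge8h$, where
\[
h=\left\lceil\frac{C\cL^5}{\alpha^2\min\{\kappa_0^2\rho n,1\}}\right\rceil .
\]
Then there are a mechanism in $\mathcal Q_{\alpha,n}$ and an estimator, both using $r_0,\rho,\kappa_0$ and running in polynomial time, such that with probability at least $1-1/(nT)$,
\[
\widehat K=K\quad\text{and}\quad\max_k|\widehat\eta_k-\eta_k|\le2h .
\]
\end{thm}

The procedure runs a private subspace iteration on each block of $h$ networks and compares the resulting estimates. To see the effect of interaction, take Definition~\ref{def:model} with $np=2$, $\epsilon=1/2$, fixed $\alpha$ and polynomial $T$. Assumption~\ref{asp:lowrank} holds with $r_0=3$ with probability tending to one. A spacing of $\log^6n$ then suffices with interaction across time, while every non-interactive mechanism needs $n^{1/2-o(1)}$.

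There is no conflict with the node LDP lower bound in \cite[Lemma 2]{lby}, which is built from rows whose entries are all equal.

\section{Conclusion}

The table compares the conditions for $\kappa_0^2\rho n\lesssim1$, ignoring logarithms. The first two columns concern undirected networks. The last two concern the directed low-rank networks studied here, with the lower bounds proved for fixed $\alpha$.

\begin{center}
\begin{tabular}{cccc}
\toprule
No privacy \cite{wyr}&Edge LDP \cite{lby}&Non-interactive node LDP&Interactive node LDP\\
&&(necessary)&\\
\midrule
$\kappa_0^2\rho n\Delta\asymp1$&$\kappa_0^2\rho^2n\Delta\alpha^2\asymp1$&$\kappa_0^2\rho n\Delta\alpha^2\ge n^{1/2-o(1)}$&$\kappa_0^2\rho n\Delta\alpha^2\asymp1$\\
\bottomrule
\end{tabular}
\end{center}

For two blocks, \eqref{eq:critical} gives the transition with its constant. We have not determined this constant at bounded degree, where the inputs are not approximately Gaussian. We also do not treat undirected networks, whose rows are dependent, or the unstructured class of \cite{lby} with arbitrary dependence within rows.

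\section*{Supplementary material}
\appendix

In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}, $n$ is large and the constants $c,C$ depend only on $\alpha$ and $C_0$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. Such bounds are uniform in the indices and the mechanism, so we intersect polynomially many of these events without comment. Reports take values in standard Borel spaces. Assumption~\ref{asp} gives $n^{-C}\le\theta^2\le C\log n/n$.

Besides standard concentration inequalities \cite{ver}, we use four results.

\begin{itemize}
\item[(F1)] \cite[Chapter 9]{od} For independent uniform signs and $q\ge2$, $\|\sum_Sc_S\prod_{j\in S}\sigma_j\|_{L^q}^2\le\sum_S(q-1)^{|S|}c_S^2$.
\item[(F2)] \cite[Chapter 4]{cgs} If the $Y_j$ are independent and centred, with total variance one, then $\sum_jY_j$ can be coupled with $G\sim N(0,1)$ so that $\E|\sum_jY_j-G|\le C\sum_j\E|Y_j|^3$.
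\item[(F3)] \cite[Theorem 2.1]{bt} A square-integrable martingale with $M_0=0$ satisfies $\mP(|M_k|\ge x,\ [M]_k+\langle M\rangle_k\le y)\le2e^{-x^2/(2y)}$.
\item[(F4)] \cite[Theorem 1]{ks} For $\alpha\le1.04$, any $\alpha$-LDP view $Z$ of a $N(\mu,1)$ variable $G$ has Fisher information at most $J_\alpha$. At $\mu=0$ this reads $\E\{\E(G\mid Z)^2\}\le J_\alpha$.
\end{itemize}

\section{Proofs of results in Section~\ref{sec:lower}}

\subsection{The likelihood ratio}

Consider $N\le nT$ reports, relabelled $1,\dots,N$, whose rows are polarised with the same labels $\sigma$. Let $\cF_0$ be generated by the seed and all earlier reports, which are assumed independent of $\sigma$. Let $\cF_k$ also include $Z_1,\dots,Z_k$. Write $k^-$ for the last index of the round preceding that of $k$, with $k^-=0$ in the first round. Let $\mP$ be the joint law of the labels and reports. Let $\mP_0$ be the law under which $\sigma$ is still uniform but the rows are homogeneous, so that $\sigma$ is independent of the reports. The vector $\sigma^j$ is $\sigma$ with its $j$-th sign reversed.

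Let $\nu_k$ be the conditional law of $Z_k$ under $\mP_0$. It is $\cF_{k^-}$-measurable. Write
\[
Q_k(dz\mid x)=\{1+f_{k,z}(x)\}\,\nu_k(dz).
\]
Privacy gives $e^{-1}\le1+f_{k,z}\le e$, and $f_{k,z}$ has mean zero for a homogeneous row. Expand $f_{k,z}$ in the orthonormal basis $\prod_{j\in S}\xi_j$, $i_k\notin S$, with coefficients $\hat f_{k,z}(S)$. Their squares sum to at most $4$. In a polarised row the $\xi_j$ are independent with means $\theta\sigma_{i_k}\sigma_j$. Hence, given $\sigma$ and $\cF_{k-1}$, the report $Z_k$ has $\nu_k$-density $1+u_k(z,\sigma)\in[e^{-1},e]$, where
\begin{equation}\label{eq:expansion}
u_k(z,\sigma)=\theta\sigma_{i_k}\ip{a_k(z)}\sigma+v_k(z,\sigma),\qquad
v_k(z,\sigma)=\sum_{|S|\ge2}\hat f_{k,z}(S)\prod_{j\in S}(\theta\sigma_{i_k}\sigma_j).
\end{equation}
The vector $a_k(z)$ has entries $\hat f_{k,z}(\{j\})$, with a zero at $i_k$. Define
\[
\ell_k=\ell_k(\sigma)=\sum_{l\le k}\log\{1+u_l(Z_l,\sigma)\},\qquad H_k=\ell_{k^-}^++L,\qquad F_k=\int a_ka_k^\top\,d\nu_k .
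\]
Then $e^{\ell_k}=d\mP/d\mP_0$ for $(\sigma,\cF_k)$, and $\mathrm{tr}\,F_k\le4$.

\begin{lemma}\label{lem:self}
\textup{(i)} If $Y$ is $(\sigma,\cF_k)$-measurable, then $\mP(Y>\ell_k+L)\le e^{-L}\E_0e^Y$. In particular, an $\cF_k$-measurable vector $w$ satisfies $\ip w\sigma^2\le4\|w\|^2(\ell_k^++L)$ w.o.p.

\textup{(ii)} W.o.p., $\ell_l\le\ell_k+L$ for all $l\le k$.

\textup{(iii)} W.o.p., for every $k$, the bounds
\[
|\ip{a_k(z)}\sigma|\le C\sqrt{H_k},\qquad |v_k(z,\sigma')|\le C\theta^2H_k,\qquad |u_k(z,\sigma')|\le C\theta\sqrt{H_k}
\]
hold for $\sigma'\in\{\sigma,\sigma^{i_k}\}$ and all $z$ outside a set of $\nu_k$-measure at most $e^{-L}$. They also hold at $z=Z_k$.

\textup{(iv)} W.o.p., for every $k$,
\[
\ell_k\le L^2+\sum_{l\le k}\int\Big\{\frac{1+1/\log n}2\,u_l(z,\sigma)^2+C|u_l(z,\sigma)|^3\Big\}\nu_l(dz).
\]
\end{lemma}

\begin{proof}
Part (i) follows from $\E e^{Y-\ell_k}=\E_0e^Y$ and Markov's inequality. For a unit vector $w$, take $Y=\ip w\sigma^2/4$, for which $\E_0e^Y\le\sqrt2$. Part (ii) follows from $\E e^{\ell_l-\ell_k}=1$.

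For (iii), fix $z$ and let $\sigma$ be uniform. If $q\ge2$ and $q\theta^2\le1$, then (F1) gives $\|v_k\|_{L^q}\le2q\theta^2$. If $q\theta^2>1$, then \eqref{eq:expansion} gives $\|v_k\|_{L^q}\le2+2\theta\sqrt q\le4q\theta^2$. Hence $\exp(c|v_k(z,\sigma')|/\theta^2)$ has bounded mean, and so does $\exp(c\ip{a_k(z)}\sigma^2)$. Apply (i), at time $k^-$, to the logarithm of the $\nu_k$-integral of each of these functions. W.o.p.\ the integrals are at most $e^{H_k}$, and Markov's inequality in $z$ gives the first two bounds. The third follows from them and $|u_k|\le2$. Finally, the conditional law of $Z_k$ is at most $e\nu_k$.

For (iv), put $s=1/\log n$. The variable $e^{s\ell_k}/\prod_{l\le k}\int(1+u_l)^{1+s}d\nu_l$ has mean one, so it is at most $e^L$ w.o.p. Since $\int u_l\,d\nu_l=0$, Taylor's theorem gives
\[
\log\int(1+u_l)^{1+s}d\nu_l\le\int\Big\{\frac{s(1+s)}2u_l^2+Cs|u_l|^3\Big\}d\nu_l .
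\]
Take logarithms and divide by $s$.
\end{proof}

The exceptional sets in (iii) contribute at most $n^Ce^{-L}$ to the integrals below, and we absorb this into the other terms.

\subsection{Information cannot be concentrated on few nodes}

In the rest of this appendix, the $N=n\Delta$ reports come from $\Delta$ consecutive networks. Define
\[
m_j(k)=\E(\sigma_j\mid\sigma_{-j},\cF_k),\qquad\text{so that}\qquad |m_j(k)|=\tanh\{|\ell_k(\sigma)-\ell_k(\sigma^j)|/2\}.
\]

\begin{lemma}\label{lem:means}
There are random variables $\omega_j\ge0$ with $\sum_j\omega_j\le CN\theta^2+1$ such that w.o.p., for all $j$ and $k$,
\[
m_j(k)^2\le CL\Big(\omega_j+\theta^2\sum_{l\le k:\,i_l=j}H_l\Big).
\]
\end{lemma}

\begin{proof}
Let $d_{lj}(z)=u_l(z,\sigma)-u_l(z,\sigma^j)$, and put
\[
\Omega=\frac1n+\sum_{l\le k}\Big\{d_{lj}(Z_l)^2+\int d_{lj}^2\,d\nu_l\Big\}.
\]
The $l$-th increment of $\ell_k(\sigma)-\ell_k(\sigma^j)$ has modulus at most $e|d_{lj}(Z_l)|$. Its mean given $(\sigma,\cF_{l-1})$ is a Kullback--Leibler divergence, and lies in $[0,e\int d_{lj}^2d\nu_l]$. The martingale part therefore has $[M]_k+\langle M\rangle_k\le C\Omega$. Applying (F3) with dyadic values of $y$ in $[1/n,CN]$ gives, w.o.p.,
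\[
|m_j(k)|\le\min\{1,\,C\Omega+C\sqrt{L\Omega}\}\le C\sqrt{L\Omega}.
\]
By Lemma~\ref{lem:self}(iii), each term of $\Omega$ with $i_l=j$ is at most $C\theta^2H_l$. Let $\omega_j$ be $1/n$ plus the sum of the terms with $i_l\ne j$, over all $l\le N$.

It remains to bound $\sum_{j\ne i_l}d_{lj}(z)^2$. As a function of the edge probabilities $p_j=p(1+\epsilon\sigma_{i_l}\sigma_j)$, the mean of $f_{l,z}$ is affine in each $p_j$, with slope $\partial_j$ say. Bessel's inequality gives $\sum_jp_j(1-p_j)\partial_j^2\le\mathrm{Var}\,f_{l,z}\le4$. Since $p_j(1-p_j)\ge p/4$ and $|d_{lj}|=2p\epsilon|\partial_j|$, we obtain $\sum_{j\neq i_l}d_{lj}(z)^2\le64\theta^2$ for every $z$.
\end{proof}

The next lemma improves Lemma~\ref{lem:self}(i) for sparse vectors. Its proof applies a Stein identity of the kind used in \cite{chatterjee} to a truncated posterior.

\begin{lemma}\label{lem:sparse}
Suppose that $\lambda\Delta\le L$. Let $w$ be an $\cF_k$-measurable unit vector whose support $S$ has at most $s$ elements, where $s$ is deterministic. Then, w.o.p.,
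\[
\ip w\sigma^2\le CL^2\{1+s(\ell_k^++L)/n\}.
\]
\end{lemma}

\begin{proof}
Fix an integer $I\in[0,N]$ and put $B^2=CL^2\{1+s(I+L)/n\}$. We have $N\theta^2\le CL$, and each node reports $\Delta$ times. By Lemmas~\ref{lem:self}(ii) and~\ref{lem:means}, for $C$ large,
\begin{equation}\label{eq:goodm}
\text{w.o.p., either }\ell_k>I+L\text{ or }\sum_{j\in S}m_j(k)^2\le B^2 .
\end{equation}
Condition on $\cF_k$. Let $\mu$ be the posterior law of $\sigma$ multiplied by $\min\{1,e^{I-\ell_k(\sigma)}\}$. Its weights are proportional to $\exp(\min\{\ell_k(\sigma),I\})$, and its mass is at most one. Let $\tilde m_j$ be the conditional mean of $\sigma_j$ given $\sigma_{-j}$ under $\mu$. Truncation is $1$-Lipschitz, so $|\tilde m_j|\le|m_j(k)|$.

Put $X=\ip w\sigma$, $a=B+4+L$ and $\phi(x)=\min\{1,e^{x-a}\}$. The variable $X-w_j\sigma_j$ does not involve $\sigma_j$, and $\log\phi$ is $1$-Lipschitz. Therefore
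\begin{align*}
\int(X-\ip w{\tilde m})\phi(X)\,d\mu
&=\sum_jw_j\int(\sigma_j-\tilde m_j)\{\phi(X)-\phi(X-w_j\sigma_j)\}\,d\mu\\
&\le\sum_j2|w_j|(e^{|w_j|}-1)\int\phi(X)\,d\mu\le4\int\phi(X)\,d\mu .
\end{align*}
It follows that $\int(X-B-4)\phi(X)\,d\mu\le\sqrt n\,\mu(\|\tilde m_S\|>B)$. The integrand is at least $1$ when $X\ge a$, and at least $-e^{-L}$ everywhere. Hence
\[
\mu(X\ge a)\le\sqrt n\,\mu(\|\tilde m_S\|>B)+e^{-L}.
\]
The measure $\mu$ equals the posterior on $\{\ell_k\le I\}$ and gives mass at most $e^{-L}$ to $\{\ell_k>I+L\}$. Taking expectations and using \eqref{eq:goodm}, we find that w.o.p.\ $\ell_k>I$ or $X<a$. Apply this to $\pm w$ and all $I$, and then take $I=\lceil\ell_k^+\rceil\le N$.
\end{proof}

\begin{lemma}\label{lem:fisher}
If $\lambda\Delta\le L$ and $np\ge\log^6n$, then w.o.p.\ $\sigma^\top F_k\sigma\le\{2J_\alpha+o(1)\}(H_k+L^3)$ for every $k$. The $o(1)$ term is deterministic and uniform in $k$.
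\end{lemma}

\begin{proof}
Write $F=F_k$ and $S=\{j:F_{jj}>p/\log n\}$, so that $|S|\le4\log n/p$. Let $F'$ be $F$ with the rows and columns in $S$ set to zero. We first show that
\begin{equation}\label{eq:opnorm}
\|F'\|\le J':=J_\alpha+C/\sqrt{\log n}.
\end{equation}
Suppose that $\|F'\|>J_\alpha$, and let $w$ be a leading unit eigenvector. It vanishes on $S\cup\{i_k\}$, and $J_\alpha w_j^2\le F'_{jj}\le p/\log n$. By (F2), a homogeneous row can be coupled with $G\sim N(0,1)$ so that
\[
\E|\ip w\xi-G|\le C\|w\|_\infty/\sqrt p\le C/\sqrt{\log n}.
\]
Let $Z$ be the output of $Q_k$ on this row. Then $\ip{a_k(Z)}w=\E(\ip w\xi\mid Z)$. This differs from $\E(G\mid Z)$ by at most $e\,\E|\ip w\xi-G|$, because the density of $Z$ given the row is at most $e$. The channel from $G$ through the row to $Z$ is $\alpha$-LDP. So (F4) gives $w^\top Fw\le(\sqrt{J_\alpha}+C/\sqrt{\log n})^2$, which proves \eqref{eq:opnorm}.

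Put $\kappa=(1-1/\log n)/J'$. Introducing a standard Gaussian vector and using $\cosh x\le e^{x^2/2}$, we have for uniform $\sigma$
\[
\E_\sigma\exp(\kappa\,\sigma^\top F'\sigma/2)\le\det(I-\kappa F')^{-1/2}\le\exp(\kappa\log n\,\mathrm{tr}F'/2)\le n^C .
\]
Lemma~\ref{lem:self}(i) now gives $\sigma^\top F'\sigma\le2H_k/\kappa$ w.o.p.

Next, diagonalise the block of $F$ indexed by $S$. Its eigenvalues sum to at most $4$, and its eigenvectors are $\cF_{k^-}$-measurable and supported on $S$. Lemma~\ref{lem:sparse} gives, w.o.p.,
\[
\sigma_S^\top F\sigma_S\le CL^2\Big(1+\frac{\log n}{np}H_k\Big)\le CL^2+\frac{CH_k}{\log n}=o(H_k+L^3),
\]
where $\sigma_S$ is extended by zeros. The claim follows from $\|F^{1/2}\sigma\|\le\|F^{1/2}\sigma_{S^c}\|+\|F^{1/2}\sigma_S\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: growth of the likelihood ratio.} Let $b_1,\dots,b_{R'}$, with $R'\le R$, be the numbers of reports that the rounds have in the window. For a constant $\gamma\ge J_\alpha$, define
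\[
I_0=2L^3,\qquad I_r=(1+\gamma b_r\theta^2)I_{r-1},\qquad I_*=I_{R'} .
\]
Concavity of the logarithm and $J_\alpha N\theta^2=\lambda\Delta$ give
\begin{equation}\label{eq:Istar}
I_*\le2L^3\Big(1+\frac{\gamma}{J_\alpha}\frac{\lambda\Delta}R\Big)^R\le2L^3\exp(\gamma\Gamma/J_\alpha).
\end{equation}
We claim that, w.o.p.,
\begin{equation}\label{eq:envelope}
\ell_k^++L+L^3\le I_r\quad\text{for every $r$ and every $k$ in round $r$,}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(A)] $\gamma$ is a sufficiently large constant;
\item[(B)] $\lambda\Delta\le L$, $np\ge\log^6n$ and $\gamma=(1+\delta)J_\alpha$, where $\delta>0$ is fixed and $(1+\delta)\beta<1$.
\end{itemize}
We use induction on $r$. Suppose that \eqref{eq:envelope} holds before round $r$, and let $l$ belong to a round $r'\le r$. Then $H_l+L^3\le I_{r'-1}$. By Lemma~\ref{lem:self}(iii), the $l$-th summand in Lemma~\ref{lem:self}(iv) is at most $C\theta^2H_l$. In case (B) we have $\theta^2I_*\to0$ by \eqref{eq:Istar}. Then \eqref{eq:expansion} and Lemma~\ref{lem:fisher} give the better bound
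\[
\frac{1+o(1)}2\,\theta^2\sigma^\top F_l\sigma+C\theta^3H_l^{3/2}\le\{J_\alpha+o(1)\}\theta^2I_{r'-1}.
\]
In both cases the summand is at most $\gamma\theta^2I_{r'-1}$. Hence, for $k$ in round $r$,
\[
\ell_k^++L+L^3\le I_0+\sum_{r'\le r}\gamma b_{r'}\theta^2I_{r'-1}=I_r .
\]

We now choose the case, passing to subsequences where necessary. If $\lambda\Delta/R\to\infty$, case (A) and the first inequality in \eqref{eq:Istar} give $I_*\le n^{\beta+o(1)}$. If $\lambda\Delta>L$, then $\Gamma/(\lambda\Delta)\to0$, which forces $\lambda\Delta/R\to\infty$. Under the hypotheses of the theorem, the only other possibility is case (B), where $I_*\le n^{(1+\delta)\beta+o(1)}$ with $\delta$ arbitrarily small. Part (b) follows from Lemma~\ref{lem:self}(i).

In part (a), we can thus arrange that $I_*\le n^{1/2-\zeta}$ for some fixed $\zeta>0$. By case (A) and \eqref{eq:Istar}, the same is true for $\beta<c_\alpha$ without further hypotheses.

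\textbf{Step 2: the reports look homogeneous.} Let $\mathrm{KL}$ be the divergence of the law of the reports under $\mP$ from their law under $\mP_0$. The chain rule, the bound of $\mathrm{KL}$ by $\chi^2$ and Jensen's inequality give
\[
\mathrm{KL}\le\E\sum_{k\le N}\int\big[\E\{u_k(z,\sigma)\mid\sigma_{-i_k},\cF_{k-1}\}\big]^2\nu_k(dz).
\]
The sum is always at most $4N$, so it suffices to bound it w.o.p. Put $\bar H_k=I_{r-1}$ for $k$ in round $r$. This sequence is non-decreasing, and $H_k\le\bar H_k$ by \eqref{eq:envelope}. Since $\ip{a_k(z)}\sigma$ does not involve $\sigma_{i_k}$, \eqref{eq:expansion} and Lemma~\ref{lem:self}(iii) bound the $k$-th term by
\[
C\theta^2m_{i_k}(k-1)^2\bar H_k+C\theta^4\bar H_k^2 .
\]
The recursion for $I_r$ gives $\theta^2\sum_k\bar H_k\le CI_*$, and so also $N\theta^2\le CI_*$. Lemma~\ref{lem:means} then yields
\[
\sum_j\max_km_j(k)^2\le CLI_* .
\]
Node $j$ reports at every $n$-th index. For each of its reports but the last, $\bar H_k$ is at most the average of the next $n$ values. Thus
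\[
\theta^2\sum_{k:\,i_k=j}\bar H_k\le C(n^{-1}+\theta^2)I_* .
\]
Combining these bounds, $\mathrm{KL}\le CL(n^{-1}+\theta^2)I_*^2+o(1)\to0$.

\textbf{Step 3: two hypotheses.} Let $P_1$ be polarised on the first $\Delta$ networks and $P_2$ on the last $\Delta$, both being homogeneous elsewhere. Reports before the polarised window are absorbed in $\cF_0$. Reports after it have the same conditional laws as under homogeneous data. By Step~2 and Pinsker's inequality, both transcripts are within total variation distance $o(1)$ of the homogeneous transcript, uniformly over $\mathcal Q_{\alpha,b}$. The two change points differ by $T-2\Delta\ge\Delta$. For any estimator, the two probabilities of an error of at least $\Delta/2$ therefore sum to at least $1-o(1)$. \qed

\section{Proofs of results in Section~\ref{sec:upper}}

\subsection{Growth of the overlap}

Assume the conditions of Theorem~\ref{thm:upper}. Put $N=n\Delta$, $g=b'\vartheta^2$ and $\delta_n=L^{-4}$. We have $1/\log n\le g\le\log n+1$ and $b'\ge n/L$.

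Since $\lambda\Delta/R\le b\lambda/n\le\log n$ and $\beta>0$, we have $R\to\infty$. Hence $R\sim N/b$ and $g=\{1+o(1)\}\lambda\Delta/R+o(1)$. Also $N\vartheta^2\sim\lambda\Delta$, and the logarithmic derivative of $\log(1+x)/x$ is $O(1/(1+x))$. Therefore
\begin{equation}\label{eq:rate}
(N/b')\log(1+g)\sim\Gamma\sim\beta\log n .
\end{equation}

\begin{lemma}\label{lem:oja}
Fix $\zeta>0$. Consider calls $r=0,1,\dots$ of \textsc{Update} at deterministic times. They start from a unit vector $w_0$ that is independent of $\sigma$ and satisfies $\|w_0\|_\infty\le L^2/\sqrt n$. Suppose that their rows are polarised with labels $\sigma$, except possibly for a deterministic initial part of call $0$ that is homogeneous. Let $w_r$ be the vector after $r$ calls, $x_r=\ip{w_r}\sigma$ and $s_r=(1+g)^{r/2}$. W.o.p., for all $r$ with $s_r^2\le n^{1-\zeta}$,
\[
\|w_r\|_\infty\le L^2/\sqrt n\quad\text{and}\quad|x_r|\le Ls_r .
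\]
Moreover, $\mP(|x_r|\ge s_r/L)\to1$, uniformly over deterministic $r$ in this range. For homogeneous rows, the bound on $\|w_r\|_\infty$ holds w.o.p.\ for any number of calls.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:self} to the transcript of these calls alone. Write $H_{(r)}$ for the common value of $H_k$ in call $r$, and put $X_r=x_r/s_r$. There are at most $CL$ calls in the stated range. We prove by induction that, w.o.p.,
\begin{equation}\label{eq:induction}
\|w_r\|_\infty\le L^2/\sqrt n,\qquad|X_r|\le L,\qquad H_{(r)}\le L^3s_r^2 .
\end{equation}
For $r=0$ this follows from Hoeffding's inequality. Suppose that it holds up to $r$, and write $w=w_r$.

\textbf{Step 1: the mean of one report.} Let $a=\E\{\psi(\ip w\xi)\xi\}$ for a homogeneous row of node $i$. We have $\|\psi''\|_\infty\le CL$ and $\E|\xi_j|^3\le C/\sqrt p$. A Taylor expansion in $w_j\xi_j$, followed by (F2) for the remaining sum, gives
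\[
|a_j-c_nw_j|\le CL|w_j|\,\|w\|_\infty/\sqrt p\qquad(j\ne i).
\]
As $np\ge L^{15}$, it follows that $\|a-c_nw\|\le\delta_n$. Similarly, (F2) and the oddness of $\psi$ give $|\bar z_k|\le\delta_n$.

Let $\mu_k$ be the mean of $Z_k-\bar z_k$ given $\sigma$ and the earlier calls. It is zero for a homogeneous row. For a polarised row, $\mu_k=\int zu_k(z,\sigma)\nu_k(dz)$ and $\int za_k(z)\nu_k(dz)=\tau a$. Both values of $\nu_k$ are bounded below, so Lemma~\ref{lem:self}(iii) applies to both values of $z$. Apply also Lemma~\ref{lem:self}(i) to $a-c_nw$. Since $\theta\sqrt{H_{(r)}}\le\delta_n$, we obtain
\begin{equation}\label{eq:drift}
\mu_k=\vartheta\sigma_{i_k}x_r+O(\theta\delta_nL^{3/2}s_r),\qquad|\mu_k|\le C\theta Ls_r .
\end{equation}
An error of $\theta/n$ in $\bar z_k$ is absorbed in the remainder. Because the report is binary, $|u_k|\le C|\mu_k|$. Lemma~\ref{lem:self}(iv) therefore gives
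\[
H_{(r+1)}\le2L^2+CL^2\sum_{r'\le r}gs_{r'}^2\le L^3s_{r+1}^2 .
\]

\textbf{Step 2: normalisation.} Write $y=w+D+W$, where
\[
D=\vartheta\sum_k\mu_ke_{i_k},\qquad W=\vartheta\sum_k\varepsilon_ke_{i_k},\qquad\varepsilon_k=Z_k-\bar z_k-\mu_k .
\]
Conditionally, the $\varepsilon_k$ are independent and centred, are bounded by $2$ and have variance $1+O(\delta_n^2)$. Each node reports at most $b'/n+1$ times in the call, and $\vartheta^2(b'/n+1)\le C\log n/n$. By \eqref{eq:drift}, $\|D\|_\infty\le n^{-1/2-\zeta/3}$.

The coordinates of $W$ are independent and sub-Gaussian with variance proxy $C\log n/n$. Hoeffding's and Bernstein's inequalities give, w.o.p.,
\[
\|W\|_\infty\le\frac{L}{2\sqrt n},\qquad|\ip wW|\le\frac{L}{\sqrt n},\qquad\|W\|^2=g+O(\delta_n).
\]
Hence $\|y\|^2=(1+g)\{1+O(\delta_n)\}$. Since $g\ge1/\log n$,
\[
\sqrt n\,\|w_{r+1}\|_\infty\le\{1+O(\delta_n)\}\big(L^2/\sqrt{1+g}+L\big)\le L^2 .
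\]
For homogeneous rows the drift vanishes, up to the error in $\bar z_k$, and this step needs no other part of the induction. This proves the last claim of the lemma.

\textbf{Step 3: the overlap.} Let $\mathcal N_r=(b')^{-1/2}\sum_k\sigma_{i_k}\varepsilon_k$. Let $g_r$ be $g$ times the proportion of polarised rows in call $r$, so that $g_r=g$ for $r\ge1$. By \eqref{eq:drift},
\[
\ip y\sigma=(1+g_r)x_r+\sqrt g\,\mathcal N_r+O(g\delta_nL^{3/2}s_r).
\]
W.o.p.\ $|\mathcal N_r|\le L$. Dividing by $\|y\|s_{r+1}$ and summing over at most $CL$ calls gives
\begin{equation}\label{eq:X}
X_{r+1}=\frac{1+g_0}{1+g}\,x_0+\sum_{r'\le r}\frac{\sqrt g}{(1+g)s_{r'}}\,\mathcal N_{r'}+O(L^{-3/2}).
\end{equation}
The squared coefficients of the $\mathcal N_{r'}$ sum to at most one. By the Azuma--Hoeffding inequality, $|X_{r+1}|\le C\sqrt L$ w.o.p. This completes the induction.

Finally, apply (F2) to $x_0$, and then conditionally to each $\mathcal N_{r'}$ in turn. Outside an event of negligible probability, this couples them with independent standard normal variables, each with mean error $O(\delta_n)$. By \eqref{eq:X}, $X_{r+1}$ is then within $O_{\mP}(L^{-3/2})$ of a centred normal variable with standard deviation at least $1/(1+g)\ge cL^{-1/2}$. Hence $\mP(|X_{r+1}|<1/L)\to0$. The case of $X_0$ follows directly from (F2).
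\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Every report is a randomised response or a constant. Its kernel is fixed at the start of a stage, and stages are unions of rounds. So the mechanism lies in $\mathcal Q_{\alpha,b}$. Part (b) follows from Lemma~\ref{lem:oja} and \eqref{eq:rate}, with $r=\lfloor N/b'\rfloor$. We prove (a).

\textbf{Step 1: the test.} Suppose that $\|w\|_\infty\le L^2/\sqrt n$, and that $x=\ip w\sigma$ satisfies $|x|\le n^{1/3}$ for the labels of any polarised rows in the test. For node $i$, the variable $\ip w\xi$ has mean $\theta(\sigma_ix-w_i)$ in a polarised row and mean zero in a homogeneous one. Its variance is at most $2$ and its summands are bounded by $1$. By Bernstein's inequality, clipping occurs with probability at most $e^{-cL}$. Hoeffding's inequality then gives, w.o.p.,
\begin{equation}\label{eq:test}
S=\frac{\tau\theta}{L\sqrt{t_0}}\sum_{k\text{ polarised}}(w_{i_k}\sigma_{i_k}x-w_{i_k}^2)+O(\sqrt L).
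\end{equation}
Note that $c\le nt_0\theta^2\le C\log n$. We draw two conclusions.

First, $|S|\le C\sqrt L$ w.o.p.\ if every row of the test is homogeneous or has labels independent of $w$. Indeed, in the latter case $|x|\le L$ w.o.p., and $\|w\|_1\le\sqrt n$.

Second, for a test inside one polarised segment,
\[
S=\tau\theta\sqrt{t_0}\,(x^2-1)/L+O(\sqrt L),\qquad\text{where }\tau\theta\sqrt{t_0}/L=n^{-1/2+o(1)}.
\]

\textbf{Step 2: the schedule.} By \eqref{eq:rate}, $N/b'\to\infty$. Also $t_0/\Delta\le1/\Delta+1/(\lambda\Delta)\to0$. Hence $q_0=o(q_1)$ and $q_1=o(N/b')$. So one cycle of the search has length $o(N)$, and tests occupy a vanishing fraction of it.

Suppose that a search is running within $o(N)$ reports of the start of a polarised segment. After $zN$ reports of that segment, with $z\le1$, the number $r$ of updates made in it satisfies $(1+g)^r=n^{z\beta+o(1)}$.

\textbf{Step 3: the alarm.} Suppose that the search enters the segment with a vector and a schedule that are independent of its labels. Fix $\zeta\in(0,1/10)$ with $1/2+\zeta<\beta$. The updates do not use the test reports, so we may analyse them as though the search never stopped.

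By Lemma~\ref{lem:oja} and Step~1, w.o.p.\ no test exceeds $2L$ up to $z=(1/2-\zeta)/\beta$. This includes a test that straddles the start of the segment. At the first test after $z=(1/2+\zeta)/\beta<1$, we have $x^2=n^{1/2+\zeta+o(1)}$ with probability tending to one, and then $S>2L$. As $\zeta$ is arbitrary, the alarm comes $\{1/(2\beta)+o_{\mP}(1)\}\Delta$ time points after the segment starts. The recorded value is therefore within $o_{\mP}(\Delta)$ of its start.

\textbf{Step 4: monitoring.} At the alarm, $|x|\le n^{1/3}$, and the leading term in \eqref{eq:test} is at least $2L-C\sqrt L$. This term stays the same until the segment ends, so w.o.p.\ monitoring continues until then. By Step~1, it stops at the latest at the first test that lies wholly in the next segment. The end of the segment is thus recorded with error $o(\Delta)$.

The search then restarts from a fixed vector, at one of two times determined by the earlier data. If the next segment is polarised, apply Step~3 to the run from each of these two times. If it is homogeneous, then w.o.p.\ no alarm occurs in it, and the bound on $\|w\|_\infty$ persists until the following segment.

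Induction over the boundedly many segments shows that every change point is recorded with error $o_{\mP}(\Delta)$. It also shows that every record is within $o_{\mP}(\Delta)$ of a change point or of $1$. The final scan keeps exactly one record for each change point. \qed

\subsection{Proof of Theorem~\ref{thm:lowrank}}

Constants now depend only on $r_0$. Put $q=\lceil C_1\cL\rceil$ and $\nu=c_1\kappa_0\rho\sqrt n$, with $C_1$ large and $c_1$ small. Taking the constant in the theorem large ensures that $n/q$ is large and $\nu\sqrt n\ge8\rho$. Each probability bound below fails with probability at most $(nT)^{-5}$. We first estimate $\Theta$ from a block of $h$ networks containing no change point. Write $M$ for the matrix in Assumption~\ref{asp:lowrank}, so that $M-\Theta$ is diagonal with norm at most $\rho$.

\textbf{Step 1: a private matrix product.} Let $W\in\mathbb R^{n\times q}$ have orthonormal columns and satisfy
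\begin{equation}\label{eq:incoh}
\max_i\|W_i\|\le C_2\sqrt{q/n}.
\end{equation}
For a column $w$, Bernstein's inequality and $n\rho\ge1$ give $|\ip{A_i(t)-\Theta_i}w|\le B:=C\sqrt{\rho\cL^3}$, except with probability $(nT)^{-10}$.

We first locate $\ip{\Theta_i}w$ by repeated halving, in the spirit of \cite{jkmw}. Suppose that a public centre $c_i$ is within $\varrho\ge B$ of it. Node $i$ reports
\[
\RR[\clip\{(\ip{A_i(t)}w-c_i)/(2\varrho)\}].
\]
If $\bar Z$ is an average of such reports, then $c_i+2\varrho\bar Z/\tau$ estimates $\ip{\Theta_i}w$ with bias at most $\sqrt n(nT)^{-10}$. With $C\cL/\alpha^2$ networks, its error is at most $\varrho/2$. Starting from $c_i=0$ and a radius $2^jB\ge\sqrt n$, we reach $\varrho=B$ after $C\cL^2/\alpha^2$ networks. All nodes do this in parallel, one column at a time.

Once all centres are fixed, we use $m=\lceil CB^2/(\alpha\nu)^2\rceil$ further networks per column, with $\varrho=B$. The analyst then adds independent $N(0,\nu^2)$ noise to every entry. The result is $Y=\Theta W+G$. Conditionally on $W$ and the centres, $G$ is the sum of three matrices: the added Gaussian matrix, a bias of Frobenius norm at most $\nu$, and a matrix of independent centred entries whose sub-Gaussian norms are at most a small multiple of $\nu$.

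Let $\Pi$ project onto the orthogonal complement of the range of $M$. Let $U$ be a fixed matrix with at most $r_0$ orthonormal columns. Standard singular value bounds \cite[Chapter 4]{ver} give
\begin{equation}\label{eq:noise}
\|G\|\le2\nu\sqrt n,\qquad s_{\min}(\Pi G)\ge\frac{\nu\sqrt n}2,\qquad\|U^\top G\|+\max_i\|G_i\|\le C\nu\sqrt q ,
\end{equation}
where the constant does not depend on $C_2$.

\textbf{Step 2: incoherence is preserved.} Start from an orthonormal basis of the range of a standard Gaussian $n\times q$ matrix $G_0$. It satisfies \eqref{eq:incoh}. At each iteration, replace $W$ by an orthonormal basis $W'$ of the range of $Y$.

Suppose that $\|Yz\|=1$. Then $1\ge\|\Pi Yz\|\ge(\nu\sqrt n/2-\rho)\|z\|$, so $\|z\|\le4/(\nu\sqrt n)$. Consequently $\|MWz\|\le1+(\rho+\|G\|)\|z\|\le10$. Assumption~\ref{asp:lowrank} and \eqref{eq:noise} give
\[
|(Yz)_i|\le10\sqrt{r_0/n}+\rho\|W_i\|\|z\|+\|G_i\|\|z\|\le C\sqrt{q/n}+\|W_i\|/2 .
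\]
The supremum of the left-hand side over such $z$ is $\|W_i'\|$. So $W'$ satisfies \eqref{eq:incoh} if $C_2$ is large enough.

\textbf{Step 3: convergence.} We follow the analysis of the noisy power method \cite{hp}. Put $s_0=C_3\nu\sqrt n$, with $C_3$ large. At most $r_0$ eigenvalues of $\Theta$ exceed $\rho$ in modulus. Hence, for some $s\in[s_0,10^{r_0}s_0]$, no eigenvalue has modulus in $(s,10s]$. Write
\[
\Theta=U\Lambda U^\top+V\Lambda'V^\top,
\]
where $\Lambda$ holds the eigenvalues of modulus above $10s$, and $\|\Lambda'\|\le s$. If $\Lambda$ is empty, \eqref{eq:approx} below is immediate, so suppose that it is not.

Say that $W$ has error $d$ if $WK=U+VE$ for some matrices $K$ and $E$ with $\|E\|\le d$. In that case $\|K\|\le1+d$. The initial basis has error $\|G_0\|/s_{\min}(G_0^\top U)\le\bar d:=C\sqrt{n/q}$. If $d\le\bar d$ and $C_3$ is large, \eqref{eq:noise} gives $\|G\|\le s$ and $\|U^\top GK\|\le s$. Now
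\[
YK=U(\Lambda+U^\top GK)+V(\Lambda'E+V^\top GK),
\]
so $W'$ has error $\{sd+s(1+d)\}/(9s)=(2d+1)/9$. After $\lceil\log n\rceil$ iterations, the error is at most one.

At the next iteration, the range of $W'$ contains that of $YK=U\Lambda+V\Lambda'E+GK$. Hence $\|(I-W'W'^\top)U\Lambda\|\le3s$, and
\begin{equation}\label{eq:approx}
\|\Theta(I-W'W'^\top)\|\le4s .
\end{equation}
One more product gives $\widehat\Theta=(\Theta W'+G)W'^\top$, with $\|\widehat\Theta-\Theta\|\le5s$.

Put $\chi=\kappa_0n\rho/(2\sqrt{2r_0})$. For $c_1$ small, $5s\le\chi/5$. The number of networks used is at most
\[
(\lceil\log n\rceil+2)\,q\,(m+C\cL^2/\alpha^2)\le h,
\]
because $m\le1+C\cL^3/(\alpha^2\kappa_0^2\rho n)$. Each kernel depends only on the seed and on reports from earlier networks, so the mechanism lies in $\mathcal Q_{\alpha,n}$.

\textbf{Step 4: localisation.} Run this procedure on consecutive blocks of length $h$, obtaining $\widehat\Theta_1,\widehat\Theta_2,\dots$. By a union bound, with probability at least $1-1/(nT)$, every block without a change point has error at most $\chi/5$.

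At a change point, the jump of $M$ has rank at most $2r_0$ and Frobenius norm at least $\kappa_0n\rho$. The jump of $\Theta$ therefore has operator norm at least $2\chi-\rho\ge\chi$. Flag block $j$ if $\|\widehat\Theta_{j+1}-\widehat\Theta_{j-1}\|>\chi/2$. Every block containing a change point is flagged. Every flagged block contains a change point or is adjacent to one that does. Since $\Delta\ge8h$, the flagged blocks form exactly $K$ runs. The midpoint of the first block in each run is within $2h$ of the corresponding change point. \qed

\end{document}
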